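# Random Reshuffling Beyond Euclidean Geometry: Nearly Sharp Thresholds for Smooth Convex Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026a) proved that, for stochastic gradient descent on smooth convex finite sums, Random Reshuffling (RR) is never slower in order than sampling with replacement. The proof relies on the nonexpansiveness of a Euclidean gradient step. We ask how much of this result survives for mirror descent, whose steps can be expansive.

Consider $n$ convex $L$-smooth components, $K$ epochs and a constant stepsize $\eta\le 1/(6L)$. For every strongly convex mirror map, a weighted average of the RR iterates satisfies the with-replacement bound multiplied by $1+\eta nL/K$, up to factors that depend only on the type-2 constant of the dual norm.

This multiplier is necessary. For every nonquadratic separable $C^2$ mirror map of Legendre type that is strongly convex in the Euclidean norm, we construct high-dimensional instances that attain it on the noise term, up to logarithms, for every weighting of the epoch averages.

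After tuning, the epoch threshold for matching the with-replacement guarantee is therefore $\min\{n,(nL^2D^2/\sigma_\star^2)^{1/3}\}$, up to these factors. Here $D^2$ bounds the initial Bregman distance and $\sigma_\star^2$ is the gradient variance at the optimum. On the simplex with the $\ell_1$ norm there is no such threshold: RR matches the guarantee up to polylogarithmic factors for every $K$.

## 1 Introduction

Stochastic methods for minimizing $f=\frac1n\sum_{i=1}^n f_i$ are usually analyzed with independent samples. They are usually run with Random Reshuffling (RR), which passes through the data in a fresh random order in each of $K$ epochs. A basic question is whether the guarantees of the first scheme carry over to the second.

For Stochastic Gradient Descent (SGD) with convex $L$-smooth components, the standard analyses of RR needed a stepsize $\eta\lesssim 1/(nL)$ (Mishchenko et al., 2020; Nguyen et al., 2021). Liu (2026a) removed this restriction. For every $\eta\le1/(6L)$ and every $K$, RR satisfies the with-replacement bound
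$$\frac{D^2}{\eta nK}+\eta\sigma_\star^2 \tag{1}$$
up to a constant. Its noise term is smaller still when $\eta\ll1/(nL)$.

With replacement, (1) does not depend on Euclidean structure. It holds for Stochastic Mirror Descent (SMD) with any strongly convex mirror map, which covers exponentiated gradient, $p$-norm methods and matrix multiplicative weights. The proof for RR does depend on that structure. It swaps two entries of the permutation and uses the fact that later steps cannot increase the distance between the two runs. Mirror steps can increase this distance exponentially. This raises the following question.

*Is the dominance of RR a property of sampling without replacement, or a property of Euclidean geometry?*

### 1.1 Our Contributions

We show that the answer depends on the number of epochs. All results concern convex smooth components, constant stepsizes and averaged iterates.

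- **A bound for every geometry (Theorem 1).** For $\eta\le1/(6L)$, RR satisfies (1) multiplied by $1+\eta nL/K$, up to factors of the type-2 constant $\kappa$ of the dual norm. In the standard geometries, $\kappa$ is at most logarithmic in the dimension. The admissible stepsize thus grows linearly in $K$, from $1/(nL)$ to $1/L$. After tuning, RR matches the SMD guarantee, up to $\kappa$, once
$$K\ge K_\star\triangleq\min\Big\{n,\ \big(nL^2D^2/\sigma_\star^2\big)^{1/3}\Big\}.$$
- **Both thresholds are sharp up to logarithms (Theorem 2, Corollary 2).** The lower bound holds in high dimension, with the Euclidean norm, for *every* nonquadratic separable $C^2$ Legendre mirror map. For $K\le K_\star$, every stepsize up to $2/L$ and every weighting of the epoch averages, the worst-case error of RR exceeds the tuned SMD guarantee by a factor $\tilde\Omega(\sqrt{K_\star/K})$. Within this class of mirror maps, the dominance theorem holds exactly for the quadratic ones.
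- **The $\ell_1$ geometry has no threshold (Theorem 3).** On subsets of the unit $\ell_1$ ball, and in particular for exponentiated gradient, RR satisfies (1) up to polylogarithmic factors for all $K$ and all $\eta\le1/(6L)$.

The upper bounds never compare two runs. We show instead that the *expected* point at which a component is queried barely depends on the component, even when the algorithm is unstable.

### 1.2 Related Work

Couplings of permutations were used by Nagaraj et al. (2019) and Sherman et al. (2021), and they underlie Liu (2026a). Later work covers all $\eta<2/L$ and gives lower bounds (Liu, 2026b), or treats the last iterate (Chen and Zhang, 2026; Liu, Guo and Han, 2026). These results are Euclidean.

Qiu et al. (2026) obtain an $O(\varepsilon^{-1.5})$ complexity for reshuffled mirror descent under relative smoothness. Shamir (2016) converts regret bounds into single-pass guarantees for linear predictors. Attia and Koren (2022) discuss the difficulty of obtaining stability in general norms. We know of no earlier multi-epoch analysis of reshuffled mirror descent that gives (1) at constant-level stepsizes.

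Several of our tools have precedents. Lemma 3 is related to the observation that bagging stabilizes arbitrary algorithms (Soloff et al., 2024). Our lower bound encodes data in nearly orthogonal vectors, following Feldman (2016), and makes the iterates remember past samples, as in Koren et al. (2022). Like Livni (2024), we use convex interpolation to realize a prescribed trajectory. Here the components must also be smooth, so the instability has to come from the mirror map. Theorem 3 uses Maurey's sampling method, in the spirit of Zhang (2002) and Srebro et al. (2010).

## 2 Preliminary

**Notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We write $[n]=\{1,\dots,n\}$ and $B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The symbol $\lesssim$ hides absolute constants.

Let $\kappa\ge1$ be the smallest number such that
$$\mathbb E\Big\|\sum_j Z_j\Big\|_*^2\le\kappa\sum_j\mathbb E\|Z_j\|_*^2$$
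for all independent centered vectors $Z_j$. Then $\kappa=1$ for the Euclidean norm, $\kappa\le1/(p-1)$ for $\ell_p$ with $1<p\le2$, and $\kappa\lesssim\log(2d)$ for the $\ell_1$ and nuclear norms (Juditsky and Nemirovski, 2008).

**Objective.** We minimize $f=\frac1n\sum_i f_i$, with $n\ge2$, over a closed convex set $\mathcal X$.

**Assumption 1 (Minimizer).** $f$ attains its minimum $f_\star$ over $\mathcal X$ at some $x_\star$.

**Assumption 2 (Convexity and smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 3 (Mirror map).** The function $\psi$ is closed, $1$-strongly convex on $\mathcal X$, and differentiable at the iterates. The initial point satisfies $B_\psi(x_\star,x_1^1)\le D^2$.

Define
$$\xi_i=\nabla f_i(x_\star)-\nabla f(x_\star),\qquad \sigma_\star^2=\frac1n\sum_i\|\xi_i\|_*^2,$$
$$\ell_i(x)=B_{f_i}(x,x_\star),\qquad \ell=\frac1n\sum_i\ell_i,\qquad \lambda(x)=\langle\nabla f(x_\star),x-x_\star\rangle .$$
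Then $f-f_\star=\ell+\lambda$, and both terms are nonnegative on $\mathcal X$.

**Lemma 1.** We have $\|\nabla\ell_i\|_*^2\le2L\ell_i$, and $\sqrt{\ell_i}$ is $\sqrt{L/2}$-Lipschitz. In particular,
$$\ell_i(y)\le2\ell_i(x)+L\|y-x\|^2. \tag{2}$$
If $\epsilon_1,\epsilon_2,\dots$ are martingale differences given $y$, then
$$\mathbb E\,\ell_i\Big(y+\sum_j\epsilon_j\Big)\le\mathbb E\,\ell_i(y)+\frac L2\sum_j\mathbb E\|\epsilon_j\|^2. \tag{3}$$

*Proof.* Smoothness gives $0\le\ell_i(y)\le\ell_i(x)+\langle\nabla\ell_i(x),y-x\rangle+\frac L2\|y-x\|^2$. Minimizing the right side over $y$ proves the first claim. The right side is then at most $(\sqrt{\ell_i(x)}+\sqrt{L/2}\,\|y-x\|)^2$, which proves the second. For (3), apply the same upper bound to one increment at a time. ∎

## 3 Shuffling Stochastic Mirror Descent

**Algorithm 1.** In epoch $k=1,\dots,K$, draw an independent uniform permutation $\pi_k$ of $[n]$. For $t=1,\dots,n$, set
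$$x_k^{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle\nabla f_{\pi_k^t}(x_k^t),x\rangle+B_\psi(x,x_k^t).$$
Then put $x_{k+1}^1=x_k^{n+1}$.

For nonnegative weights $a_1,\dots,a_K$ that sum to one, the output is
$$\hat x_a=\sum_{k=1}^K\frac{a_k}n\sum_{t=1}^nx_k^{t+1}.$$
We write $\hat x$ for the choice $a_k=2k/(K(K+1))$.

If the indices are instead drawn independently, $\hat x$ satisfies (1) up to a constant for $\eta\le1/(6L)$. This standard fact follows from (2) and Lemma 4 below. Tuning $\eta$ gives the benchmark
$$\mathsf{Rate}_{\sf SMD}=\frac{LD^2}{nK}+\frac{\sigma_\star D}{\sqrt{nK}} .$$

### 3.1 New Rate for RR in Every Geometry

**Theorem 1.** Under Assumptions 1–3, if $\eta\le1/(6L)$, then
$$\mathbb E[f(\hat x)-f_\star]\lesssim\Big(1+\kappa\eta L+\frac{\eta nL}{K}\Big)\Big(\frac{D^2}{\eta nK}+\kappa\eta\sigma_\star^2\Big).$$
In the unconstrained case, where $\mathcal X=\mathbb R^d$ and $\psi$ is differentiable everywhere, $\sigma_\star^2$ may be replaced by $\min\{1,\eta nL\}\sigma_\star^2$.

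Optimizing over $\eta\le\frac1{6L}\min\{1/\kappa,K/n\}$ gives the following.

**Corollary 1.** Under Assumptions 1–3, a tuned constant stepsize gives
$$\mathbb E[f(\hat x)-f_\star]\lesssim\frac{\kappa LD^2}{nK}+\frac{LD^2}{K^2}+\frac{\sqrt\kappa\,\sigma_\star D}{\sqrt{nK}} .$$
This is $O(\kappa\,\mathsf{Rate}_{\sf SMD})$ whenever $K\ge K_\star$. In the unconstrained case, the last term may be replaced by its minimum with $(\kappa L\sigma_\star^2D^4/(nK^2))^{1/3}$.

An analysis confined to $\eta\lesssim1/(nL)$ has the term $LD^2/K$ in place of $LD^2/K^2$. It reaches the benchmark only after $nL^2D^2/\sigma_\star^2$ epochs, and never when $\sigma_\star=0$. Corollary 1 needs at most the cube root of that number, and never more than $n$.

### 3.2 The Thresholds Are Nearly Sharp

Call $\phi$ *admissible* if it is $C^2$ on an open interval $I$, with $\phi''\ge1$ and $\phi'(I)=\mathbb R$. We pair it with $\psi(x)=\sum_j\phi(x_j)$, the set $\mathcal X=\bar I^{\,d}$ and the Euclidean norm, so $\kappa=1$. Examples are the binary entropy, $x^2/2+x^4/4$, and $x^2/2+\varepsilon\log\cosh x$ for any $\varepsilon>0$.

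**Theorem 2.** Let $\phi$ be admissible and not quadratic. There are constants $c,C_0>0$, depending only on $\phi$, with the following property. Fix $n,K$, $L>0$ and $D,\sigma\ge0$. Put $\Lambda=\log(2nK)$, and suppose
$$\frac{C_0\Lambda^2}{nL}\le\eta\le\frac2L.$$
For every sufficiently large $\tau$, there is an instance in some dimension that satisfies Assumptions 1–2, $B_\psi(x_\star,x_1^1)\le\tau^2D^2$ and $\sigma_\star\le\tau\sigma$, such that for all weights $a$,
$$\mathbb E[f(\hat x_a)-f_\star]\ge c\,\tau^2\left[\frac{D^2}{\eta nK}+\frac{\eta nL}{K\Lambda^4}\Big(\eta\sigma^2+\frac{LD^2}{nK}\Big)\right].$$

The scale $\tau$ makes room for enough coordinates while $\phi$ stays fixed. It does not affect any comparison, because the upper bounds are also homogeneous of degree two in $(D,\sigma_\star)$.

So the multiplier $\eta nL/K$ is necessary on the noise term, up to logarithms. It is also necessary on the distance term when $\eta\asymp1/L$.

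**Corollary 2.** Let $\phi$ be admissible and not quadratic, and let $K\le K_\star$. For every $\eta\in(0,2/L]$ and every sufficiently large $\tau$, some instance with parameters at most $(L,\tau D,\tau\sigma_\star)$ satisfies, for all weights $a$,
$$\mathbb E[f(\hat x_a)-f_\star]\ge\frac c{\Lambda^2}\sqrt{\frac{K_\star}K}\cdot\tau^2\,\mathsf{Rate}_{\sf SMD}.$$

For example, after one epoch with $\sigma_\star=0$, RR has worst-case error $\tilde\Omega(n^{-1/2})$, while SMD achieves $O(1/n)$. For quadratic $\phi$, Algorithm 1 is SGD and Liu (2026a) applies. Hence, among admissible $\phi$, the uniform average obeys (1) with a constant depending only on $\phi$ **if and only if $\phi$ is quadratic**.

### 3.3 No Threshold in the $\ell_1$ Geometry

**Theorem 3.** Suppose Assumptions 1–3 hold for the $\ell_1$ norm, $\mathcal X$ lies in the unit $\ell_1$ ball, $D\ge1$ and $\eta\le1/(6L)$. Then, for every $K$,
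$$\mathbb E[f(\hat x)-f_\star]\lesssim\big(1+\eta L\log^6(2ndK)\big)\Big(\frac{D^2}{\eta nK}+\eta\sigma_\star^2\log(2d)\Big).$$

This covers exponentiated gradient started at the uniform distribution, with $D^2=1+\log d$. The proof is in Appendix A.

## 4 Theoretical Analysis

Subsection 4.1 gives two lemmas that hold for any algorithm. Subsections 4.2 and 4.3 prove the two parts of Theorem 1. Subsection 4.4 proves the lower bounds.

When we study a single epoch, we condition on all earlier epochs and write $x_t,\pi_t$ for $x_k^t,\pi_k^t$.

### 4.1 Two Core Lemmas

In this subsection, $x_t$ may be any function of $\pi_1,\dots,\pi_{t-1}$. We measure the movement within the epoch by
$$W^2=\max_{t\le n}\ \frac1t\sum_{s\le t}\mathbb E\|x_t-x_s\|^2 .$$

**Lemma 2.** Let $u_1,\dots,u_n$ be fixed vectors with $\sum_iu_i=0$ and $\frac1n\sum_i\|u_i\|_*^2\le U^2$. Then $b_t=\mathbb E\langle u_{\pi_t},x_t\rangle$ satisfies
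$$\sum_{t=1}^n|b_t|\le8\sqrt{\kappa n}\,UW .$$

*Proof.* Let $Z_t=\frac1{n-t+1}\sum_{s\ge t}u_{\pi_s}$. This is the conditional mean of $u_{\pi_t}$ given $\pi_1,\dots,\pi_{t-1}$, and $(Z_t)$ is a martingale. Hence $b_s=\mathbb E\langle Z_t,x_s\rangle$ for all $s\le t$.

A convex function of a sum sampled without replacement has no larger expectation than with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). Apply this to the shorter side of the identity $\sum_{s\ge t}u_{\pi_s}=-\sum_{s<t}u_{\pi_s}$. We get
$$\mathbb E\|Z_t\|_*^2\le\kappa U^2\,\frac{\min\{t-1,n-t+1\}}{(n-t+1)^2}\le z_t^2\triangleq\frac{2\kappa U^2(t-1)}{n(n-t+1)} .$$

Put $\bar b_t=\frac1t\sum_{s\le t}b_s$. By Cauchy–Schwarz,
$$|b_t-\bar b_t|=\Big|\frac1t\sum_{s\le t}\mathbb E\langle Z_t,x_t-x_s\rangle\Big|\le z_tW .$$
Also $\bar b_1=0$ and $\bar b_t-\bar b_{t-1}=(b_t-\bar b_t)/(t-1)$. Therefore
$$|\bar b_t|\le\sqrt{2\kappa/n}\,UW\sum_{j=1}^{n-1}\frac1{\sqrt{j(n-j)}}\le\pi\sqrt{2\kappa/n}\,UW .$$
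Finally, $\sum_tz_t\le2\sqrt{2\kappa n}\,U$ and $(\pi+2)\sqrt2<8$. ∎

Let $q^i$ be the point at which component $i$ is queried, so that $q^{\pi_t}=x_t$. Define
$$\bar x=\frac1n\sum_{t=1}^nx_t,\qquad m^i=\mathbb E[q^i-\bar x].$$

**Lemma 3.** We have
$$\frac1n\sum_i\mathbb E\|q^i-\bar x\|^2\le2W^2,\qquad \frac1n\sum_i\|m^i\|^2\le\frac{256\,\kappa W^2}n .$$

*Proof.* The first quantity is at most $n^{-2}\sum_{s,t}\mathbb E\|x_t-x_s\|^2\le2W^2$.

Call the second quantity $U^2$. Choose $u_i$ with $\|u_i\|_*=\|m^i\|$ and $\langle u_i,m^i\rangle=\|m^i\|^2$, and let $\bar u$ be their mean. The centered vectors $u_i-\bar u$ have root mean square norm at most $2U$. Since $\sum_im^i=0$, Lemma 2 gives
$$nU^2=\sum_i\langle u_i-\bar u,m^i\rangle=\sum_t\mathbb E\langle u_{\pi_t}-\bar u,x_t\rangle\le16\sqrt{\kappa n}\,UW.\qquad∎$$

The factor $1/n$ in the second bound takes the place of algorithmic stability.

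### 4.2 Bound I: Any Geometry under Constant-Level Stepsizes

Define
$$e_t=\eta\lambda(x_{t+1})+\eta\ell_{\pi_t}(x_t)+\|x_{t+1}-x_t\|^2,\qquad \mathcal E=\mathbb E\sum_{t=1}^ne_t .$$

**Lemma 4.** If $\eta\le1/(6L)$, then for every $u\in\mathcal X$,
$$B_\psi(u,x_{t+1})+\tfrac14e_t\le B_\psi(u,x_t)+\eta\lambda(u)+\eta\ell_{\pi_t}(u)+\eta\langle\xi_{\pi_t},u-x_t\rangle+2\eta^2\|\xi_{\pi_t}\|_*^2 .$$

*Proof.* Write $i=\pi_t$ and $r=\|x_{t+1}-x_t\|$. Optimality of $x_{t+1}$ and strong convexity give
$$B_\psi(u,x_{t+1})+\tfrac12r^2\le B_\psi(u,x_t)+\eta\langle\nabla f(x_\star)+\xi_i+\nabla\ell_i(x_t),\,u-x_{t+1}\rangle .$$
The term with $\nabla f(x_\star)$ equals $\eta\lambda(u)-\eta\lambda(x_{t+1})$. The term with $\xi_i$ is at most
$$\eta\langle\xi_i,u-x_t\rangle+2\eta^2\|\xi_i\|_*^2+r^2/8 .$$
By convexity and Lemma 1, the remaining term is at most
$$\eta\ell_i(u)-\eta(1-4\eta L)\ell_i(x_t)+r^2/8 .$$
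Add these bounds and use $1-4\eta L\ge1/4$. ∎

Let $\mathcal E_k$ and $W_k$ denote these conditional quantities in epoch $k$. Set
$$\Phi=D^2+\kappa\eta^2nK\sigma_\star^2 .$$

**Lemma 5.** If $\eta\le1/(6L)$, then $\sum_k\mathbb E[\mathcal E_k+W_k^2]\lesssim\Phi$.

*Proof.* Fix an epoch. Let $b_t=\mathbb E\langle\xi_{\pi_t},x_t\rangle$ and $\nu=\eta\sigma_\star\sqrt{\kappa n}$. Lemma 2 gives $\eta\sum_t|b_t|\le8\nu W$.

For $2\le s<t\le n$, sum Lemma 4 over steps $s,\dots,t-1$ with $u=x_s$. Given $\pi_1,\dots,\pi_{s-1}$, all later indices have the same distribution. Hence
$$\tfrac12\mathbb E\|x_t-x_s\|^2\le(t-s)\,\eta\,\mathbb E[\lambda(x_s)+\ell_{\pi_s}(x_s)]+\eta\sum_{j=s}^{t-1}(b_s-b_j)+2\nu^2 .$$
For $s=1$, use $\|x_t-x_1\|^2\le t\sum_j\|x_{j+1}-x_j\|^2$. Averaging over $s\le t$ gives $W^2\le2\mathcal E+32\nu W+4\nu^2$, and so
$$W^2\le4\mathcal E+1032\,\nu^2 . \tag{4}$$

Now sum Lemma 4 over the whole epoch with $u=x_\star$:
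$$\tfrac14\mathcal E\le B_\psi(x_\star,x_1)-\mathbb EB_\psi(x_\star,x_{n+1})+8\nu W+2\nu^2 .$$
By (4), $8\nu W\le W^2/32+512\nu^2\le\mathcal E/8+545\nu^2$. Absorb $\mathcal E/8$, telescope over the epochs, and apply (4) again. ∎

**Proof of Theorem 1, first part.** Let $\tilde x=\sum_ka_k\bar x_k$ be the average of the iterates before their updates. Since $a_k\le2/K$, inequality (2) and Lemma 5 give
$$\mathbb E[f(\hat x)-f_\star]\le2\,\mathbb E\ell(\tilde x)+L\,\mathbb E\|\hat x-\tilde x\|^2+\mathbb E\lambda(\hat x)\lesssim\mathbb E\ell(\tilde x)+\frac\Phi{\eta nK}. \tag{5}$$

Fix $i$ and put $y_1=\bar x_1$. For $k\ge2$, put
$$y_k=q_k^i-m_k^i,\qquad \epsilon_k=\bar x_k-y_k .$$
The $\epsilon_k$ are martingale differences across epochs, and $\mathbb E\|\epsilon_k\|^2\le4\,\mathbb E\|q_k^i-\bar x_k\|^2$.

We cannot apply (3) directly, because later $y_j$ depend on earlier $\epsilon_k$. We therefore attach each $\epsilon_k$ only to earlier epochs. With $A_k=\sum_{j\le k}a_j$,
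$$\tilde x=\sum_{j=1}^Ka_j\Big(y_j+\sum_{k>j}\frac{a_k}{A_{k-1}}\epsilon_k\Big).$$
Jensen's inequality over $j$, followed by (3), gives
$$\mathbb E\ell_i(\tilde x)\le\sum_ja_j\,\mathbb E\ell_i(y_j)+\frac L2\sum_{k\ge2}\frac{a_k^2}{A_{k-1}}\mathbb E\|\epsilon_k\|^2 .$$

The linear weights satisfy $a_k^2/A_{k-1}\le8/K^2$ and $a_1\le2/K^2$. By (2), $\ell_i(y_j)\le2\ell_i(q_j^i)+L\|m_j^i\|^2$ for $j\ge2$. For $j=1$, the same bound holds with $q_1^i-\bar x_1$ in place of $m_1^i$. Average over $i$ and use Lemmas 3 and 5:
$$\mathbb E\ell(\tilde x)\lesssim\sum_k\mathbb E\Big[\frac{\mathcal E_k}{\eta nK}+\frac{\kappa LW_k^2}{nK}+\frac{LW_k^2}{K^2}\Big]\lesssim\Big(1+\kappa\eta L+\frac{\eta nL}K\Big)\frac\Phi{\eta nK}.$$
Together with (5), this proves the claim. ∎

### 4.3 Bound II: A Smaller Noise Term under Small Stepsizes

**Proof of Theorem 1, second part.** We may assume $\eta nL\le1$. Here $\nabla f(x_\star)=0$, and $\nabla\psi$ is a bijection with a $1$-Lipschitz inverse. We use a dual version of the virtual sequence of Mishchenko et al. (2020) and Liu (2026a).

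Let $S_t=\sum_{s<t}\xi_{\pi_s}$. As in Lemma 2, $\mathbb E\|S_t\|_*^2\le\kappa n\sigma_\star^2$. Define $x'_t$ by $\nabla\psi(x'_t)=\nabla\psi(x_t)+\eta S_t$. The two sequences agree at both ends of the epoch, and $\|x'_t-x_t\|\le\eta\|S_t\|_*$.

The sequence $x'_t$ takes mirror steps along $g_t=\nabla\ell_{\pi_t}(x_t)$. By convexity and Lemma 1,
$$\begin{aligned}B_\psi(x_\star,x'_{t+1})-B_\psi(x_\star,x'_t)&\le-\eta\ell_{\pi_t}(x_t)+\eta^2\|g_t\|_*\|S_t\|_*+\tfrac{\eta^2}2\|g_t\|_*^2\\&\le-\tfrac\eta3\ell_{\pi_t}(x_t)+\eta^3L\|S_t\|_*^2 .\end{aligned}$$
Let $G_k=\frac1n\sum_t\mathbb E\ell_{\pi_k^t}(x_k^t)$. Telescoping gives
$$\frac1K\sum_kG_k\lesssim\frac{D^2}{\eta nK}+\kappa\eta^2nL\sigma_\star^2 .$$

Moreover, $\|x_t-x_1\|\le\eta\|S_t\|_*+\eta\sum_s\|g_s\|_*$ for $t\le n+1$. Hence
$$L\,\mathbb E\|x_t-x_1\|^2\le2\kappa\eta^2nL\sigma_\star^2+4(\eta nL)^2G_k .$$
Applying (2) at each $q^i$ now gives $\mathbb E\ell(x_k^t)\lesssim G_k+\kappa\eta^2nL\sigma_\star^2$ for all $t\le n+1$. Convexity completes the proof. ∎

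### 4.4 Proofs of Theorem 2 and Corollary 2

We first design a process whose losses may depend on the set of components already visited. It writes a faint code for the first quarter of each epoch, and uses the mirror map to amplify that code. We then show that fixed convex functions generate the same process. Finally, we add a penalty that vanishes at every query point but is large at the output.

Throughout, $c$, $C$ and $O(\cdot)$ depend only on $\phi$, and $C_0$ is chosen last. We construct $F_i=\eta f_i$ with smoothness
$$\beta=\eta L\in[C_0\Lambda^2/n,\,2].$$
In particular, $n$ is as large as we need. Set $t_0=\lceil n/4\rceil$ and $\delta=1/(nK)$. In this subsection, $t$ counts the completed steps of an epoch.

Let $\chi=(\phi')^{-1}$, applied coordinatewise, so that $0<\chi'\le1$. In dual coordinates, a step is
$$\theta\leftarrow\theta-\nabla F_i(\chi(\theta)).$$
Since $\phi$ is not quadratic, there is $p=(p_1,p_2)$ with $\mu_1=\chi'(p_1)>\mu_2=\chi'(p_2)$. Take a compact interval containing all points within distance $3$ of $0$, $p_1$ and $p_2$, and let $\alpha>0$ be the minimum of $\chi'$ on it. All dual coordinates used below lie in this interval.

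**Lemma 6 (Amplifier).** There are convex polynomials $h_t^+,h_t^-$ of degree at most two on $\mathbb R^2$, for $0\le t<n$, with the following properties.

(a) They vanish unless $n/4\le t\le3n/4$, and $h_t^+=h_t^-$ unless $t=t_0$. Their coefficients are $O(\Lambda^2/n)$. For any choice of signs, the coefficients at times $t$ and $t'$ differ by $O(\Lambda^3\max\{1,|t-t'|\}/n^2)$.

(b) Start at the dual point $p$, and use $h_0^{s_k},\dots,h_{n-1}^{s_k}$ in epoch $k$, for arbitrary signs $s_k$. After $t$ steps of epoch $k$, the first primal coordinate is within $\delta$ of $g_t+s_k\Delta_t$. Here $g_t$ and $\Delta_t$ are fixed $O(1)$ numbers, $\Delta_t=0$ for $t\le t_0$, and $\bar\Delta=\frac1n\sum_{t=1}^n\Delta_t\ge c$.

*Proof.* **An expanding cycle.** For a unit vector $u$, let $\Pi_u(\theta)$ be the point of the line $\theta+\mathbb Ru$ at which $\langle u,\chi(\cdot)-\chi(p)\rangle=0$. By the implicit function theorem, $\Pi_u$ is defined and $C^1$ near $p$, and it fixes $p$.

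Let $H=\mathrm{diag}(\mu_1,\mu_2)$. In the coordinates $H^{1/2}(\theta-p)$, the derivative of $\Pi_u$ at $p$ is the orthogonal projection along $H^{1/2}u$. Choose $u_1,\dots,u_J$ so that the $j$-th derivative projects onto the line at angle $j\pi/(2J)$. The last direction is $(1,0)$, so the last map sets the first coordinate exactly to $p_1$. The composition therefore sends $(p_1+s,p_2)$ to $(p_1,p_2+T(s))$, where
$$T(0)=0,\qquad T'(0)=\sqrt{\mu_1/\mu_2}\,\cos^J\!\big(\pi/(2J)\big).$$
Fix $J$ so that $T'(0)>1$.

Next, translate the base point from $(p_1,p_2)$ to $(p_2,p_1)$, repeat the projections with the coordinates exchanged, and translate back. This cycle sends $(p_1+s,p_2)$ to $(p_1+T(T(s)),p_2)$.

Choose $r_0\le1$ so that, within distance $r_0$ of its base point, each projection is $C$-Lipschitz and takes values within distance $1$ of that point. Choose $s_0>0$ so that, for $0<s\le s_0$, the cycle stays within $r_0/2$ of the current base point and $T(T(s))\ge(1+c)s$. Starting from $s=n^{-2}$, repeat the cycle until $s$ exceeds $s_0$. This takes $Q=O(\log n)$ moves.

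**Implementing the moves.** A translation is produced exactly by linear losses $\gamma_t\langle w,\cdot\rangle$ with $\sum_t\gamma_t=1$.

For a projection, use the losses $\frac{\gamma_t}2\langle u,\cdot-\chi(p)\rangle^2$ at the relevant base point, with $\gamma_t\le1$ and $\sum_t\gamma_t=S$. Each step moves along $u$ towards $\Pi_u(\theta)$ without overshooting. It multiplies the remaining distance by at most $1-\alpha\gamma_t$. The total error over all moves is thus at most $C^Qe^{-\alpha S}$, which is below $s_0/2$ for some $S=O(\log n)$.

Give each move $\lfloor\alpha s_0n/(16Q)\rfloor$ steps, with weights $\gamma_t$ that rise linearly from zero and fall linearly back. These weights are $O(\Lambda^2/n)$, and their increments are $O(\Lambda^3/n^2)$.

**One epoch.** All losses are zero except in the following consecutive phases.

1. At time $t_0$, if the sign is $+$, a linear loss adds $n^{-2}$ to the first dual coordinate.
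2. Run the $Q$ moves.
3. Wait for $\lceil n/4\rceil$ steps, with zero losses.
4. For $\lfloor n/16\rfloor$ steps, use $\frac{\gamma_t}2\|\cdot-\chi(p)\|^2$, with weights of the same shape and total $S'=C\Lambda^2$.

This gives (a).

Consider the two reference runs that start exactly at $p$, one for each sign. Write their first primal coordinates as $g_t\pm\Delta_t$. The minus run always sits at the current base point. During phase 2, $|2\Delta_t|\le1$. During phase 3, $2\Delta_t\ge\alpha s_0/2$. At all other times, $\Delta_t\ge0$. Hence $2\bar\Delta\ge\alpha s_0/8-\alpha s_0/16$.

It remains to control the error carried between epochs. A projection step is $(1+\gamma_t)$-Lipschitz, and every other step is nonexpansive. So a run that starts within $\delta e^{-QS}$ of $p$ stays within $\delta$ of its reference run. Phase 4 returns it to within $Ce^{-\alpha S'}\le\delta e^{-QS}$ of $p$. Induction over the epochs proves (b). ∎

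**Proof of Theorem 2.**

**Step 1: a set-dependent process.** Let $N\ge Cn/\delta^2$. By Hoeffding's inequality and a union bound, there are vectors $s_V\in\{\pm1\}^N$, one for each $V\subseteq[n]$, such that
$$|\langle s_V,\mathbf 1\rangle|\le\delta N,\qquad |\langle s_V,s_{V'}\rangle|\le\delta N\quad(V\ne V').$$
On $v\in(\mathbb R^2)^N$, define
$$h_V(v)=\sum_{l=1}^Nh_{|V|}^{s_V(l)}(v_l).$$

Add a register $w\in\mathbb R^{nM}$, split into $n$ groups of size $M=\lceil CN\Lambda^4/n\rceil$. Let $\mathbf 1_i$ be the indicator of group $i$, let $\varepsilon=1/(6400\Lambda)$, and put
$$P_i(w)=\frac\varepsilon nB_\psi\big(w,\chi(0)\mathbf 1\big)+\big\langle\tfrac1n\mathbf 1-\mathbf 1_i,\,w\big\rangle .$$

Start the register at the dual point $0$ and each block $v_l$ at the dual point $p$. When component $i$ is drawn and $V$ is the set already visited in the epoch, take a mirror step on $P_i(w)+h_V(v)$. In epoch $k$, the blocks receive the signs $s_{V_k}$, where $V_k$ is the set of the first $t_0$ indices.

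**Step 2: the register records $V$.** Write the dual coordinates of group $j$ as
$$\omega_j=\mathbb 1[j\in V]-t/n+r_j,\qquad t=|V|.$$
The residual evolves by
$$r_j\leftarrow(1-\varepsilon/n)\,r_j-(\varepsilon/n)\big(\mathbb 1[j\in V]-t/n\big).$$
Over one epoch, $r_j$ is multiplied by $(1-\varepsilon/n)^n\le e^{-\varepsilon}$ and receives an independent centered increment of size at most $\varepsilon$.

Since $\varepsilon^2/(1-e^{-2\varepsilon})\le\varepsilon$, Hoeffding's inequality shows that $|r_j|>1/40$ at a given epoch start with probability at most $2e^{-2\Lambda}$. Within an epoch, $|r_j|$ grows by at most $\varepsilon$. So with probability at least $1/2$, all residuals stay in $[-1/20,1/20]$. Call such a sequence of permutations *good*.

Take two states from good sequences, with visited sets $V$ and $V'$. If either set has size in $[n/4,3n/4]$, then each $j\in V\triangle V'$ satisfies $|\omega_j-\omega'_j|\ge1-\frac34-\frac1{10}$. Thus
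$$\|\omega-\omega'\|^2\ge M\,|V\triangle V'|/50 . \tag{6}$$

**Step 3: fixed convex functions generate the process.** We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(x,F,G)$ are the points, values and gradients of a convex $\beta/2$-smooth function on $\mathbb R^d$ if and only if every ordered pair satisfies
$$F'-F-\langle G,x'-x\rangle-\|G'-G\|^2/\beta\ge0 . \tag{7}$$

Fix $i$. At every state of every good sequence, prescribe the value and gradient of $P_i+h_V$. We have $B_\psi(w',w)\ge\frac\alpha2\|\omega-\omega'\|^2$. So the left side of (7) is at least
$$\begin{aligned}&\Big(\frac{\varepsilon\alpha}{2n}-\frac{\varepsilon^2}{\beta n^2}\Big)\|\omega-\omega'\|^2+\Big[B_{h_V}(v',v)-\frac2\beta\|\nabla h_V(v')-\nabla h_V(v)\|^2\Big]\\&\qquad-|(h_{V'}-h_V)(v')|-\frac2\beta\|\nabla(h_{V'}-h_V)(v')\|^2 .\end{aligned}$$

For large $C_0$, the first coefficient is at least $\varepsilon\alpha/(4n)$. Also $h_V$ is convex and $\beta/4$-smooth, so the bracket is nonnegative.

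If neither set has size in $[n/4,3n/4]$, the second line vanishes. Otherwise, Lemma 6(a) and $\beta\ge\Lambda^2/n$ bound its magnitude by $O(N\Lambda^3|V\triangle V'|/n^2)$. By (6) and the choice of $M$, the first term is at least as large. Hence (7) holds, and an interpolating function $\tilde F_i$ exists.

Let $x_\star$ be the initial state. The gradients there are $(\frac1n\mathbf 1-\mathbf 1_i,\,0)$. They sum to zero, so $x_\star$ minimizes $\frac1n\sum_i\tilde F_i$.

**Step 4: the penalty.** Let $\mathcal C_i$ be the convex hull of $x_\star$ and all points at which $i$ is queried in any good sequence. Set
$$F_i=\tilde F_i+\tfrac\beta4\,\mathrm{dist}^2(\cdot,\mathcal C_i).$$
Each $F_i$ is convex and $\beta$-smooth, and $x_\star$ still minimizes their average. The penalty has zero gradient on $\mathcal C_i$. By induction, Algorithm 1 follows the process of Step 1 on every good sequence.

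Fix a good sequence, and let
$$u_i=\sum_{k:\,i\in V_k}a_ks_{V_k},$$
supported on the first coordinates of the $N$ blocks.

Consider a query of $i$ in any good sequence. Either $t\le t_0$, in which case $\Delta_t=0$, or the set being encoded does not contain $i$. In the second case, that set differs from every $V_k$ that appears in $u_i$. Lemma 6(b) therefore gives $\langle u_i,x\rangle\le C\delta N$ at every such query. The same bound holds at $x_\star$, and hence on all of $\mathcal C_i$.

At the output, Lemma 6(b) gives $\langle u_i,\hat x_a\rangle\ge\bar\Delta\|u_i\|^2-C\delta N$. Consequently,
$$\mathrm{dist}^2(\hat x_a,\mathcal C_i)\ge\bar\Delta^2\|u_i\|^2-C\delta N\ge N\Big(\bar\Delta^2\sum_{k:\,i\in V_k}a_k^2-C\delta\Big).$$
Average over $i$, using $|V_k|\ge n/4$, $\sum_ka_k^2\ge1/K$ and $\delta=1/(nK)$. Good sequences have probability at least $1/2$, so $f_i=F_i/\eta$ satisfies
$$\mathbb E[f(\hat x_a)-f_\star]\ge cLN/K . \tag{8}$$

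**Step 5: the three terms.** It suffices to give one instance for each nonzero term of the theorem, and then take the worst of them.

*The noise term.* The instance above starts at $x_\star$ and has $\sigma_\star^2\le M/\eta^2$. Take $N$ to be a small multiple of $\tau^2\eta^2n\sigma^2/\Lambda^4$. This is allowed for large $\tau$, and (8) gives the term.

*The term $\eta L^2D^2/(K^2\Lambda^4)$.* Append $N'$ coordinates $z$, started at the dual value $3$. Add the affine function
$$g\,\langle\mathbf 1,z-\chi(1)\mathbf 1\rangle,\qquad g=\min\{1/(nK),\ \alpha\beta/2\},$$
to every loss in Step 1. These dual coordinates stay in $[2,3]$, and (7) is unchanged.

Redefine $x_\star$ by setting its $z$-coordinates to $\chi(0)$, and add the triple $(x_\star,0,0)$ for every $i$. The new instances of (7) are
$$F\ge\|G\|^2/\beta,\qquad \langle G,x-x_\star\rangle-F\ge\|G\|^2/\beta .$$
The $z$-coordinates contribute at least $\alpha gN'$ to each left side, and the other coordinates contribute $O(M)$ in absolute value. Also $\|G\|^2/\beta\le O(M/\beta)+\alpha gN'/2$. Both conditions thus hold for $N'=\lceil CM/(g\beta)\rceil$.

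Now $\sigma_\star=0$, the initial Bregman distance is $O(N')$, and Step 4 applies unchanged. In the stated range of $\eta$ we have $g=1/(nK)$. So we may take $N$ to be a small multiple of $\tau^2\beta D^2/(K\Lambda^4)$, and (8) gives the term.

*The term $D^2/(\eta nK)$.* Keep only the $z$-coordinates, with $N'$ a small multiple of $\tau^2D^2$. The interpolation conditions then hold for every $\eta>0$. By convexity, the interpolant lies above the affine function. The error is therefore at least
$$\alpha gN'/\eta\ge c\,\tau^2\min\{D^2/(\eta nK),\,LD^2\}. \tag{9}$$
∎

**Proof of Corollary 2.** Put
$$R=\frac{LD^2}{\sqrt n\,K^{3/2}}+\Big(\frac{L\sigma_\star^2D^4}{nK^3}\Big)^{1/3}.$$
The definition of $K_\star$ gives $R\ge\sqrt{K_\star/K}\,\mathsf{Rate}_{\sf SMD}$. Since $K_\star\ge K\ge1$, we also have $R\le2LD^2/K$.

If $\eta nL<C_0\Lambda^2$, then (9) gives an error of at least $c\tau^2R/\Lambda^2$. Otherwise, apply the AM–GM inequality to the first term of Theorem 2 and each of the other two terms. This eliminates $\eta$ and gives the same bound. ∎

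## 5 Conclusion and Future Work

For smooth convex mirror descent with constant stepsizes and epoch-weighted averaging, RR inherits the with-replacement guarantee when $\eta\lesssim\min\{1,K/n\}/L$, or, after tuning, when $K\ge K_\star$. This holds up to factors of $\kappa$. For general mirror maps, both thresholds are sharp up to logarithms. The Euclidean and $\ell_1$ geometries avoid them for different reasons: stability in the first case, and uniform convergence in the second.

Some questions remain open. For $K\ll K_\star$, Corollaries 1 and 2 do not match, so we have not determined the exact tuned rate in that range. We also do not know whether the threshold is present for $p$-norm methods or matrix multiplicative weights, whether the factors of $\kappa$ are necessary, or how the last iterate behaves.

## References

- A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
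- Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- H. Liu, T. Guo and C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method. arXiv:2610.29166, 2026.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. COLT, 2026a. arXiv:2606.32005.
- Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.
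- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
- D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
- L. Nguyen, Q. Tran-Dinh, D. Phan, P. Nguyen and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. JMLR, 2021.
- J. Qiu, L. Mei and J. Zhang. Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042, 2026.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
- U. Sherman, T. Koren and Y. Mansour. Optimal rates for random order online optimization. NeurIPS, 2021.
- J. Soloff, R. Barber and R. Willett. Bagging provides assumption-free stability. JMLR, 2024.
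- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## Appendix A. Proof of Theorem 3

In this appendix, the norm is $\ell_1$ and $\Lambda=\log(2ndK)$.

**Lemma 7.** Fix $y\in\mathcal X$, and let $R$ be a uniform $r$-element subset of $[n]$. With probability at least $1-1/(nK)$, every $x\in\mathcal X$ satisfies
$$\ell(x)\lesssim\ell(y)+\frac1r\sum_{i\in R}\ell_i(x)+\frac{L\Lambda^3}r\Big(\|x-y\|^2+\frac1K\Big).$$

*Proof.* Consider the dyadic radii $\rho\in[K^{-1/2},2]$. For each radius, consider the levels $u=4^{-j}L\rho^2$ with $0\le j\le\lceil\log_4n\rceil$. Fix one pair $(\rho,u)$.

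**A cover.** If $\|x-y\|\le\rho$, then $x-y$ is the mean of a random vector that equals either $0$ or $\pm\rho$ times a coordinate vector. Let $Y$ be $y$ plus the average of $h$ independent copies. Jensen's inequality and (3) give
$$0\le\mathbb E\ell_i(Y)-\ell_i(x)\le2L\rho^2/h .$$

By Lemma 1, changing one copy changes $\sqrt{\ell_i(Y)}$ by at most $\sqrt{2L}\,\rho/h$. Its variance is thus at most $L\rho^2/(2h)$, and so its mean is within $\sqrt{2L\rho^2/h}$ of $\sqrt{\ell_i(x)}$. By McDiarmid's inequality, it deviates from its mean by more than $s$ with probability at most $2e^{-hs^2/(L\rho^2)}$.

Take $h=\lceil CL\rho^2\Lambda/u\rceil$ for a large absolute constant $C$. Then some realization of $Y$ satisfies
$$\big|\sqrt{\ell_i(Y)}-\sqrt{\ell_i(x)}\big|\le\sqrt u/4\quad\text{for all }i .$$
For this realization, the set $A_Y=\{i:\ell_i(Y)\ge9u/16\}$ obeys
$$\{i:\ell_i(x)\ge u\}\subseteq A_Y\subseteq\{i:\ell_i(x)\ge u/4\}.$$
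There are at most $(2d+1)^h$ possible points $Y$, regardless of $x$.

**A union bound.** For a fixed set $A$, the Chernoff bound for sampling without replacement gives $r|A|/n\le2|A\cap R|+8s$ with probability at least $1-e^{-s}$. Take a union bound over all $Y$, $u$ and $\rho$. With the required probability, whenever $\|x-y\|\le\rho$,
$$\frac un\,|\{i:\ell_i(x)\ge u\}|\lesssim\frac ur\,|\{i\in R:\ell_i(x)\ge u/4\}|+\frac{L\rho^2\Lambda^2}r .$$

Summing over the levels gives
$$\frac1n\sum_i\min\{\ell_i(x),L\rho^2\}\lesssim\frac1r\sum_{i\in R}\ell_i(x)+\frac{L\rho^2\Lambda^3}r .$$
By (2), $\ell_i(x)\le2\ell_i(y)+\min\{\ell_i(x),L\rho^2\}$. The smallest grid radius $\rho\ge\|x-y\|$ satisfies $\rho^2\le4(\|x-y\|^2+1/K)$, which finishes the proof. ∎

**Proof of Theorem 3.** Condition on the start of an epoch, and take $y=\mathbb E\bar x$. By (2), Jensen's inequality and Lemma 3,
$$\ell(y)\le\frac2n\sum_i\ell_i(\mathbb Eq^i)+\frac Ln\sum_i\|m^i\|^2\lesssim\frac{\mathcal E}{\eta n}+\frac{\kappa LW^2}n .$$

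The running means $\mu_t=\frac1t\sum_{s\le t}x_s$ satisfy
$$\mathbb E\|x_t-\mu_t\|^2\le W^2,\qquad \mu_t-\mu_{t-1}=\frac{x_t-\mu_t}{t-1}.$$
Minkowski's inequality gives $(\mathbb E\|x_t-x_1\|^2)^{1/2}\le(2+\log n)W$. Hence $\mathbb E\|x_t-y\|^2\lesssim\Lambda^2W^2$.

Apply Lemma 7 with $R=\{\pi_t,\dots,\pi_n\}$ and $x=x_t$. The average over $R$ has expectation $\mathbb E\ell_{\pi_t}(x_t)$. On the failure event, use the bound $\ell\le2L$, which holds on all of $\mathcal X$. Averaging over $t$, and using $\kappa\lesssim\log(2d)$, we get
$$\frac1n\sum_{t=1}^n\mathbb E\ell(x_t)\lesssim\frac{\mathcal E}{\eta n}+\frac{L\Lambda^6}n\Big(W^2+\frac1K\Big).$$

Now sum over the epochs with weights $a_k\le2/K$. Convexity, Lemma 5 and $\Phi\ge D^2\ge1$ give
$$\mathbb E\ell(\tilde x)\lesssim(1+\eta L\Lambda^6)\frac\Phi{\eta nK}.$$
Inequality (5) completes the proof. ∎
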